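# Scaling without Saturation Capacities for the General Resource Allocation Problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** resource allocation, polymatroid, scaling algorithm, membership oracle, concave function.

**Abstract**

Hochbaum's scaling algorithm for the general resource allocation problem, as corrected by Moriguchi and Shioura, distributes $B$ units among $n$ activities in $\mathrm{O}(n(\log n+\widetilde F)L)$ time. Here $L=\max\{\log_2(B/n),1\}$, $\widetilde F$ is the time for computing a saturation capacity, and arithmetic operations and function evaluations take unit time. We give a deterministic algorithm that computes no saturation capacity and runs in $\mathrm{O}(n(\log n+F)L)$ time, where $F$ is the time for checking the feasibility of an arbitrary vector. For any fixed $\varepsilon>0$ it makes at most $(1+\varepsilon)nL+\mathrm{O}(n)$ checks. Every algorithm that accesses the constraints only through such checks needs at least $(n-1)\log_2(B/n)-1$ of them in the worst case. If a check may only raise one component of a feasible vector, we show that $\mathrm{O}(n(\log^* n)^2L)$ checks suffice.

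## 1 Introduction

We consider the problem of distributing $B$ units of a resource among the activities $N=\{1,\dots,n\}$ under submodular constraints (see Ibaraki and Katoh (1988)):

$$
\text{(GAP)}\quad\left|\begin{array}{ll}\text{Maximize}& f(x)=\sum_{j=1}^n f_j(x_j)\\ \text{subject to}& x(N)=B,\\ & x(A)\le r(A)\quad(A\subseteq N),\\ & x\ge 0,\quad x\in\mathbb Z^n.\end{array}\right.
$$

Here $x(A)=\sum_{j\in A}x_j$, each $f_j:\mathbb Z\to\mathbb R$ is concave, and $r:2^N\to\mathbb Z$ is submodular with $r(\emptyset)=0$. Nonzero lower bounds are removed by a translation, after which $B$ is the amount that remains above them.

Throughout we assume that $n\ge2$, $B\ge1$, and (GAP) has a solution. Arithmetic operations, comparisons and evaluations of $f_j$ take unit time. Logarithms are to base 2, and $L=\max\{\log(B/n),1\}$.

We call $x\in\mathbb Z^n_+$ *feasible* if $x(N)\le B$ and $x(A)\le r(A)$ for all $A$. A *feasibility check* decides whether an arbitrary vector, held in an array, is feasible. Its running time is denoted by $F$.

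Hochbaum (1994) proposed a scaling algorithm for (GAP) with a claimed running time of $\mathrm{O}(n(\log n+F)L)$. Moriguchi and Shioura (2004) showed that it can fail. They repaired it by raising a blocked variable by its *saturation capacity*, that is, its largest feasible increment. If this number is computed in time $\widetilde F$, the repaired algorithm takes $\mathrm{O}(n(\log n+\widetilde F)L)$ time, and they left open whether it is as fast as originally claimed.

To our knowledge this bound has not been improved for general constraints. The overview of Schoot Uiterkamp et al. (2020, Table 3) lists it together with a bound of $\mathrm{O}(n^2(L+F\log B)+n\widetilde F)$ for the decomposition method (see Groenevelt (1991)). Finding the capacities by binary search gives a scaling algorithm with $\mathrm{O}(nL^2)$ checks.

The aim of this paper is to dispense with saturation capacities. Our main result, Theorem 3.4, is an algorithm that runs in $\mathrm{O}(n(\log n+F)L)$ time and makes $(1+\varepsilon)nL+\mathrm{O}(n)$ checks, for any fixed $\varepsilon>0$. By Theorem 5.1, the coefficient of $nL$ cannot be brought below 1 by any algorithm that sees $r$ only through checks.

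Each vector checked by Hochbaum's algorithm differs from a known feasible vector in one component, whereas ours may differ in $\mathrm{O}(\log n)$ components. We therefore also treat the case where only checks of the first kind are available. Theorem 4.3 shows that the same time bound then holds up to a factor $\mathrm{O}((\log^*n)^2)$, where $\log^*$ is the iterated logarithm.

The scaling framework is Hochbaum's. The main change is that we scale *upper* bounds on an optimal solution, using steps that grow geometrically with the distance from the bound. Geometric steps are familiar from unbounded search (Bentley and Yao (1976)). To save checks we test several steps at once, as in the group testing method of Hwang (1972), and bias the subsequent binary search in the manner of Gilbert and Moore (1959). Eberle et al. (2024) use a related search for the first dependent prefix to save independence tests in matroids.

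## 2 Rounding Down and a Proximity Theorem

Since (GAP) has a solution, $B\le r(N)$. Lowering $r(N)$ to $B$ preserves submodularity, so we assume $r(N)=B$. We write $e^j$ for the $j$-th unit vector and $e$ for the all-one vector. Inequalities between vectors, including strict ones, are componentwise.

A nonnegative integer vector below a feasible vector is feasible. A feasible vector $x$ with $x(N)=B$ is a *base*. A set $A$ is *tight* for a feasible $x$ if $x(A)=r(A)$. By submodularity, unions of tight sets are tight. In particular, every maximal feasible vector is a base.

For $j\in N$ and an integer $b\ge1$, put $g_j(b)=f_j(b)-f_j(b-1)$. We write $(i,a)\prec(j,b)$ if $g_i(a)>g_j(b)$, or if these values are equal and $(i,a)$ is lexicographically smaller than $(j,b)$. This is a total order, and concavity gives $(j,b)\prec(j,b+1)$.

For a feasible $h$, let $x^h$ be the lexicographically largest maximizer of $f$ among the bases $x\ge h$. Our algorithms find $x^*=x^0$. The choice of $x^h$ implies, for $i\ne j$,

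$$
x^h+e^i-e^j\text{ is a base and is}\ \ge h\quad\Longrightarrow\quad (j,x^h_j)\prec(i,x^h_i+1).\tag{2.1}
$$

The next lemma is a polymatroid form of a standard rule for matroids: an element spanned by better elements is not in the optimal basis. We need $h\neq0$ only in Section 4.

**Lemma 2.1.** *Let $y\ge h$ be feasible vectors, let $j\in N$, and let $b>y_j$ be an integer. Suppose that every $i\ne j$ satisfies $y_i\le x^h_i$ or $(i,y_i)\prec(j,b)$. If $z=y+(b-y_j)e^j$ is infeasible, then $x^h_j<b$.*

*Proof.* Put $x=x^h$ and suppose $x_j\ge b$. We show that $z$ is feasible.

Let $I=\{i\mid z_i>x_i\}$, so that $j\notin I$. For $i\in I$ we have
$$(i,x_i+1)\preceq(i,y_i)\prec(j,b)\preceq(j,x_j).$$
The vector $x+e^i-e^j$ is at least $h$ and has sum $B$, but by (2.1) it is not a base. Hence some set that is tight for $x$ contains $i$ and not $j$.

Let $S$ be the union of these sets over $i\in I$. It is tight for $x$, and we have $z=y$ on $S$ and $z\le x$ outside $S$. For every $A\subseteq N$,
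$$z(A)\le y(A\cap S)+x(A\cup S)-x(S)\le r(A\cap S)+r(A\cup S)-r(S)\le r(A).\qquad\square$$

Thus a greedy procedure that simply abandons a blocked variable yields valid upper bounds. It need not yield good lower bounds.

**Example 2.2.** Take the instance of Moriguchi and Shioura (2004, Example 2.1). Its objective is $\sum_j(n-j)x_j$, with $B=8n$ and $x_j\le7$ for $j<n$. Greedy steps of size 4, with blocked variables abandoned, give $y=(4,\dots,4,4n+4)$, whereas $x^*=(7,\dots,7,n+7)$. We have $x^*<y+4e$, but $y_n$ exceeds $x_n^*$ by $3n-3$. $\square$

The rounding errors are small in total, but they may all fall on one variable. We must therefore search far below each upper bound. There we can afford long steps, because a failure far below a bound improves that bound by a large amount.

Let $l,u$ be integer vectors with $0\le l\le x^*<u$. The *gap* of $u$ is
$$D(u)=u(N)-n-B=\sum_{j}(u_j-1-x_j^*).$$
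It can be computed from $u$, all terms of the last sum are nonnegative, and $D(u)=0$ means $x^*=u-e$.

For each $j$, let $\Pi_j$ be a partition of $(l_j,u_j]$ into intervals $(a,b]$ with integer endpoints. An interval $(a,b]\in\Pi_j$ with $b<u_j$ gives the *test pair* $(j,b)$.

**Procedure sweep**

Step 0: Put $y=l$, $u'=u$, $E=N$.

Step 1: Take the test pairs $(j,b)$ in the order $\prec$, skipping those with $j\notin E$.

- If $y+(b-y_j)e^j$ is feasible, set $y_j\leftarrow b$.
- Otherwise the pair *fails*. Set $u'_j\leftarrow b$ and $E\leftarrow E-\{j\}$.

Step 2: Output $u'$. $\square$

**Theorem 2.3.** *Let $0\le l\le x^*<u$ and $s,q>0$. Suppose that for every $j$ and every $(a,b]\in\Pi_j$,*
$$b-a\le\max\{1,\ s,\ (u_j-b)/q\}.\tag{2.2}$$
*Then the output of sweep satisfies $x^*<u'\le u$ and $D(u')\le ns+D(u)/q$.*

*Proof.* The vector $l\le x^*$ is feasible, and $y$ stays feasible. When $(j,b)$ is tested, each $y_i$ either equals $l_i\le x_i^*$ or was set by an earlier pair. Lemma 2.1 therefore gives $x^*<u'$. With $d_j=u_j-u'_j\ge0$, it follows that
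$$\sum_j d_j=D(u)-D(u')\le D(u).\tag{2.3}$$

The pairs of one variable are met in increasing order of $b$. Hence at termination $(y_j,u'_j]$ is an interval of $\Pi_j$, whether or not a pair of $j$ failed. From $y(N)\le B$, (2.2) and (2.3) we obtain
$$D(u')\le\sum_j(u'_j-1-y_j)\le\sum_j\left(s+\frac{d_j}{q}\right)\le ns+\frac{D(u)}q.\qquad\square$$

## 3 The Scaling Algorithm

Fix an integer $p\ge1$ and put $q=2^{p+1}$. Constants in the $\mathrm O$-notation of this section depend only on $p$. Let $s_0=2^\lambda$ be the least power of two with $s_0\ge\max\{B/n,1\}$, so that $\lambda\le L+1$. The scaling parameter $s$ is a power of two and may become smaller than 1.

**Algorithm GRADED**

Step 0: Put $y=0$ and $E=N$. While $E\neq\emptyset$, choose $j\in E$ for which $(j,y_j+s_0)$ is first in $\prec$; increase $y_j$ by $s_0$ if the result is feasible, and otherwise remove $j$ from $E$. Then put $l=0$, $u=y+s_0e$ and $s=s_0/q$. Let $\Pi_j$ divide $(0,u_j]$ into intervals of length $s_0$.

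Step 1: If $D(u)=0$, output $u-e$ and stop.

Step 2: While some interval violates (2.2), replace it by its two halves.

Step 3: For each $j$, delete the intervals $(a,b]\in\Pi_j$ with $u_j-b>D(u)$. Let $l_j$ be the left end of the lowest remaining interval.

Step 4: Call *sweep* and set $u\leftarrow u'$. For each $j$, delete the intervals of $\Pi_j$ above $u_j$. Set $s\leftarrow s/2^p$ and go to Step 1. $\square$

An execution of Steps 2–4 is a *phase*. It is *coarse* if it starts with $s\ge1$, and *fine* otherwise.

**Lemma 3.1.** *Whenever Step 1 is reached, $l\le x^*<u$ and $D(u)\le nqs$. The algorithm outputs $x^*$ after at most $\lambda/p$ coarse phases and at most $2+(\log n)/p$ fine phases.*

*Proof.* Step 0 treats its pairs in the order $\prec$, so Lemma 2.1 gives $x^*<u$. Since $y(N)\le B$, we also have $D(u)\le ns_0=nqs$.

An interval deleted in Step 3 has $b\le u_j-1-D(u)\le x_j^*$, so $l\le x^*$ is preserved. The top interval is not deleted there. Theorem 2.3 now gives $x^*<u'$ and $D(u')\le2ns=nq(s/2^p)$. This proves the invariant.

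The $t$-th phase has $s=2^{\lambda-1-tp}$, which bounds the number of coarse phases. A phase is executed only if $1\le D(u)\le nqs$. Fine phases thus have $1/(nq)\le s\le1/2$, which bounds their number. $\square$

We next show that the partitions stay small and change slowly. Put $\nu=1+\min\{\lambda,\log n\}$.

**Lemma 3.2.**

(a) *At any time, the partitions together contain at most $(2q+2)n$ intervals of any one length.*

(b) *When sweep is called, all lengths are powers of two and at least $\max\{1,s\}$, and there are at most $(2q+2)n\nu$ intervals.*

(c) *At most $(2q+1)n\lambda$ intervals are halved in the whole run.*

*Proof.* Step 0 creates at most $B/s_0+n\le2n$ intervals, which proves (a) for the length $s_0$. When an interval of $\Pi_j$ of length $m$ is halved, it violates (2.2). Hence $m>\max\{1,s\}$, and the interval lies in
$$(u_j-(q+1)m,\ u_j].\tag{3.1}$$
Since $u_j$ never increases, its halves stay in (3.1), with the current $u_j$, for as long as they survive. So $\Pi_j$ has at most $2q+2$ intervals of length $m/2$. This proves (a).

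Both $m$ and $\max\{1,s\}$ are powers of two, and $s$ only decreases, so all lengths remain at least $\max\{1,s\}$. All lengths are at most $s_0$. After Steps 2 and 3 they are also at most $\max\{1,s,D(u)/q\}\le n\max\{1,s\}$. Hence at most $\nu$ different lengths occur, and (b) follows from (a).

For (c), fix $m\in\{2,4,\dots,s_0\}$. Let $\bar u,\bar s$ be the values of $u,s$ at the start of the first phase that halves an interval of length $m$. Then $D(\bar u)\le nq\bar s<nqm$. The intervals of length $m$ ever halved in $\Pi_j$ are pairwise disjoint, and by (3.1) they lie in $(x_j^*+1-(q+1)m,\ \bar u_j]$. Summed over $j$, their number is at most
$$(q+1)n+D(\bar u)/m\le(2q+1)n.$$
There are $\lambda$ values of $m$. $\square$

A phase may have on the order of $n\log n$ test pairs, which is too many to check one by one. By (2.2) and (2.3), however, few long intervals can fail. We exploit this by checking the pairs in batches.

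Let $\kappa$ be the least power of two with $\kappa\ge1+\log n$, and put $k=q\kappa=\mathrm O(\log n)$. A test pair whose interval has length $m$ receives the *weight*
$$w=\max\{1,\ \kappa s/m\},$$
which is a power of two not exceeding $\kappa$. Write the test pairs into an array in the order $\prec$, giving each pair $w-1$ blank cells of its own on either side. Let $C$ be the number of cells. Cells beyond the end count as blank.

The procedure below keeps a position $\tau$. For $\tau'\ge\tau$, let $y[\tau']$ be the vector obtained from $y$ by performing $y_j\leftarrow b$, in order, for every pair $(j,b)$ with $j\in E$ in the cells $\tau+1,\dots,\tau'$.

**Procedure batch-sweep**

Step 0: Put $y=l$, $u'=u$, $E=N$, $\tau=0$.

Step 1: If $\tau\ge C$, output $u'$ and stop.

Step 2: If $y[\tau+k]$ is feasible, set $y\leftarrow y[\tau+k]$ and $\tau\leftarrow\tau+k$, and go to Step 1.

Step 3: Put $\tau_1=\tau$ and $\tau_2=\tau+k$. While the cells $\tau_1+1,\dots,\tau_2$ hold more than one pair, check $y[\tau']$ for $\tau'=(\tau_1+\tau_2)/2$; set $\tau_1\leftarrow\tau'$ if it is feasible, and $\tau_2\leftarrow\tau'$ if not.

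Step 4: Let $(j,b)$ be the pair in these cells. Set $y\leftarrow y[\tau_1]$, $u'_j\leftarrow b$, $E\leftarrow E-\{j\}$ and $\tau\leftarrow\tau_2$. Go to Step 1. $\square$

**Lemma 3.3.** *In each phase, batch-sweep has the same output as sweep. Let $J$ be the set of variables with a failed pair, and let $m_j$ be the length of the corresponding interval. The number $Q$ of checks satisfies*
$$Q\le1+\frac{5n\nu}{2\kappa}+10n\min\{1,s\}+\sum_{j\in J}\left(1+\log\frac{qm_j}{s}\right).\tag{3.2}$$
*Given the sorted test pairs, the time spent outside the checks is $\mathrm O(n+kQ)$.*

*Proof.* The vector $y[\tau']$ is nondecreasing in $\tau'$. If it is feasible, then all tests that *sweep* makes in the cells $\tau+1,\dots,\tau'$ succeed. In Step 3, $y[\tau_1]$ is always feasible and $y[\tau_2]$ is not. The single pair left in Step 4 is therefore the next pair that fails in *sweep*. This proves the first assertion.

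That pair belongs to every range considered in Step 3. If its weight is $w$, a range of $w$ cells containing it holds no other pair. Thus the failure of $j$ costs one check in Step 2 and at most $\log(k/w)\le\log(qm_j/s)$ checks in Step 3.

The check in Step 2 succeeds at most $1+C/k$ times. A pair occupies $2w-1\le1+2\kappa s/m$ cells. By Lemma 3.2, the sum of $1/m$ over all intervals is at most $2(2q+2)n/\max\{1,s\}$. Therefore
$$C\le(2q+2)n\,(\nu+4\kappa\min\{1,s\}).$$
Since $(2q+2)/q\le5/2$, we obtain (3.2).

For the time bound, keep $y[\tau']$ in one working array. Moving $\tau'$ by one cell takes constant time, because a pair with $j\in E$ and interval $(a,b]$ is applied by $y_j\leftarrow b$ and undone by $y_j\leftarrow a$. The ranges in Step 3 shrink geometrically, so all moves and scans between two visits to Step 1 take $\mathrm O(k)$ time. Each such iteration makes at least one check and advances $\tau$ by at most $k$. In particular $C\le kQ$, which covers the construction of the array. $\square$

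**Theorem 3.4.** *Fix $\varepsilon>0$ and let $p=\lceil20/\varepsilon\rceil$. Algorithm GRADED, implemented with batch-sweep, finds an optimal solution of* (GAP) *in*
$$\mathrm O(n(\log n+F)L)$$
*time. It accesses $r$ only through at most $(1+\varepsilon)nL+\mathrm O(n)$ feasibility checks, and it evaluates the functions $f_j$ a total of $\mathrm O(nL)$ times. The hidden constants depend only on $\varepsilon$.*

*Proof.* Correctness follows from Lemmas 3.1 and 3.3.

*Number of checks.* Step 0 makes at most $2n$ checks. In a phase, put $d_j=u_j-u'_j$. By (2.2), (2.3) and Lemma 3.1,
$$d_j\ge1\ \text{ and }\ m_j\le\max\{1,s,d_j/q\}\quad(j\in J),\qquad\sum_{j\in J}d_j\le nqs.$$

In a coarse phase $m_j\le s(1+d_j/(qs))$. Using $\log(1+z)\le2z$ for $z\ge0$, the sum in (3.2) is at most
$$\sum_{j\in J}\left(p+2+\frac{2d_j}{qs}\right)\le(p+4)n.$$
Since $\nu\le\kappa$ and $n\ge2$, we get $Q\le(p+17)n$. All coarse phases together make at most $(1+17/p)n\lambda$ checks.

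In a fine phase $m_j\le d_j$, and $1+\log d_j\le d_j$ because $d_j$ is a positive integer. The sum in (3.2) is therefore at most
$$\sum_{j\in J}d_j\left(1+\log\frac qs\right)\le nqs\left(1+\log\frac qs\right).$$
The fine phases have distinct values $s\in\{1/2,1/4,\dots\}$. Hence these sums, together with the terms $1+10ns$ of (3.2), add up to $\mathrm O(n)$. The remaining term of (3.2) contributes at most
$$\frac{5n\nu}{2\kappa}\left(2+\frac{\log n}{p}\right)\le5n+\frac{5n(1+\lambda)}{2p}.$$

The total number of checks is thus at most $(1+20/p)n\lambda+\mathrm O(n)\le(1+\varepsilon)nL+\mathrm O(n)$.

*Other operations.* Step 0 takes $\mathrm O(n\log n)$ time with a heap and uses $\mathrm O(n)$ evaluations. There are $\mathrm O(L+\log n)$ phases, so by Lemma 3.3 the calls of *batch-sweep* take $\mathrm O(nL\log n)$ time outside the checks.

Store each $\Pi_j$ as a linked list, and keep the sorted list of test pairs from one phase to the next. Before each call, remove the obsolete pairs, evaluate and sort the new ones, and merge the two lists. A halving creates one new endpoint, and an obsolete pair never returns. By Lemma 3.2(c), only $\mathrm O(nL)$ pairs are ever new. Each costs two evaluations and, by Lemma 3.2(b), $\mathrm O(\log n)$ time for sorting.

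The rest of a phase takes time linear in $n\nu$ plus the number of its halvings. Since $\nu\le1+\log n$ and $\nu\le2+L$, this adds up to
$$\mathrm O(n\nu(L+\log n)+nL)=\mathrm O(nL\log n).\qquad\square$$

The hidden constants grow exponentially with $p$. If only the order of the bounds matters, $p=1$ suffices.

## 4 Scaling with Single-Increment Checks

A *single-increment check* takes a feasible vector $y$, an index $j$ and an integer $\beta>0$, and decides whether $y+\beta e^j$ is feasible. Let $F_1$ be its running time. With these checks alone, batches are not available. Instead we guess lower bounds close to the current vector, and relax them only for the variables that get stuck there.

We use the simultaneous exchange property of integral base polyhedra (Murota (2003), Chapter 4): if $x,x'$ are bases and $x_j>x'_j$, then there is an $i$ with $x_i<x'_i$ such that $x-e^j+e^i$ and $x'+e^j-e^i$ are both bases. Both parts of the next lemma are standard consequences. Part (b) is Corollary 1 of Girlich et al. (1996), adapted to our rule for ties.

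**Lemma 4.1.**

(a) *For every feasible $h$ and every $j$, $x^h_j\le\max\{h_j,x_j^*\}$.*

(b) *Let $y$ and $y+e^j$ be feasible. Suppose that $(j,y_j+1)\prec(i,y_i+1)$ for every $i\ne j$ with $y+e^i$ feasible. Then $x_j^*>y_j$.*

*Proof.* (a) Otherwise apply the exchange property to $x^h$, $x^*$ and $j$. For the resulting $i$, two applications of (2.1) give the contradiction
$$(j,x^h_j)\prec(i,x_i^h+1)\preceq(i,x_i^*)\prec(j,x_j^*+1)\preceq(j,x_j^h).$$

(b) Suppose $x_j^*\le y_j$. Take a base $x\ge y+e^j$ and apply the exchange property to $x$, $x^*$ and $j$. For the resulting $i$, the vector $y+e^i\le x-e^j+e^i$ is feasible. Hence
$$(j,x_j^*+1)\preceq(j,y_j+1)\prec(i,y_i+1)\preceq(i,x_i^*).$$
Since $x^*+e^j-e^i$ is a base, this contradicts (2.1). $\square$

Write $z^+=\max\{z,0\}$ and $|v|_+=\sum_jv_j^+$. If $y$ is feasible and $x$ is a base, then $|y-x|_+\le|x-y|_+$, with equality when $y$ is also a base.

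Suppose we have a feasible vector $c$ and a number $R>0$ with $|x^*-c|_+\le R$. In this section $q\ge2$ is an integer chosen below, not a constant, and $s=\lceil R/(nq)\rceil$.

Let $l$ be an integer vector with $0\le l\le c$; we do not assume $l\le x^*$. The *grid* of $j$ consists of the points $c_j,c_j+s,c_j+2s,\dots$ and of the points obtained from $c_j$ by repeating
$$b\mapsto\max\{l_j,\ b-s-\lfloor(c_j-b)/q\rfloor\}$$
until $l_j$ is reached. Consecutive grid points $a<b$ satisfy
$$b-a\le s+(c_j-b)^+/q.\tag{4.1}$$

**Procedure pass($l$)**

Step 0: Put $y=l$ and $E=N$.

Step 1: For $j\in E$, let $b_j$ be the first grid point above $y_j$. Choose $j\in E$ for which $(j,b_j)$ is first in $\prec$.

Step 2: If $y+(b_j-y_j)e^j$ is feasible, set $y_j\leftarrow b_j$. Otherwise find by bisection integers $y_j\le a'<b'\le b_j$ with $b'-a'\le s$ such that raising $y_j$ to $a'$ is feasible and raising it to $b'$ is not; then set $y_j\leftarrow a'$ and $E\leftarrow E-\{j\}$.

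Step 3: If $E\ne\emptyset$, go to Step 1. Otherwise output $y$ and $Z=\{j\mid y_j<l_j+s\}$. $\square$

**Lemma 4.2.** *The output of pass($l$) satisfies*

(a) $|c-y|_+\le2R$ *and* $|y-c|_+\le2R$;

(b) $\sum_{j\notin Z}(l_j-x_j^*)^+\le2R/q$;

(c) $|x^*-y|_+\le|l-x^*|_++2R/q$.

*The procedure makes $\mathrm O(K)$ single-increment checks and takes $\mathrm O(K(\log n+F_1))$ time, where*
$$K=qn+q\sum_j\log\left(1+\frac{c_j-l_j}{qs}\right).\tag{4.2}$$

*Proof.* Let $h$ equal $l$ on $Z$ and $0$ elsewhere. Consider the moment at which $j$ leaves $E$. Let $y'$ be the current vector and $b$ the grid point that $j$ failed to reach. We claim that $x_j^h<b$.

Raising $y'_j$ to $b'$ violates the constraint of some set $A\ni j$, so $r(A)-y'(A)<s$. No variable in $A$ can later gain $s$ or more. Hence every $i\in A$ with $y'_i=l_i$ belongs to $Z$.

Define $\hat y_i=h_i$ if $y'_i=l_i$, and $\hat y_i=y'_i$ otherwise. Then $h\le\hat y\le y'$ and $\hat y=y'$ on $A$. So $\hat y$ is feasible, and raising $\hat y_j$ to $b$ makes it infeasible. Moreover, every $i\ne j$ satisfies $\hat y_i=h_i\le x_i^h$ or $(i,\hat y_i)\prec(j,b)$. Lemma 2.1 proves the claim.

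By Lemma 4.1(a) and $h\le c$,
$$|c-x^h|_+\le|x^h-c|_+\le|x^*-c|_+\le R.\tag{4.3}$$
The claim and (4.1) give $x_j^h-y_j\le s-1+(c_j-x_j^h)^+/q$ for every $j$. Since $s-1\le R/(nq)$, it follows that
$$|y-x^h|_+\le|x^h-y|_+\le2R/q.\tag{4.4}$$

Now (a) follows from (4.3) and (4.4). For $j\notin Z$ we have $l_j\le y_j$ and, by Lemma 4.1(a), $x_j^h\le x_j^*$; so (4.4) gives (b). Lemma 4.1(a) also gives $|x^*-x^h|_+=|x^h-x^*|_+\le|l-x^*|_+$, which together with (4.4) yields (c).

By (a), at most $2R/s\le2qn$ steps above $c$ succeed. Below $c_j$, each step of the grid construction except the last multiplies $c_j-b+qs$ by at least $1+1/(2q)$. Hence there are $\mathrm O(K)$ grid points below $c$. Each variable fails once, and by (4.1) the bisections need $\mathrm O(K)$ checks in all. A heap for Step 1 gives the time bound. $\square$

Define $w_1=64$ and $w_{t+1}=2^{\sqrt{w_t}}$. Let $T$ be the first index with $w_T\ge n$, and replace $w_T$ by $n$. Before this replacement, the numbers $z_t=\sqrt{w_t}/4$ satisfy $z_{t+1}\ge2^{z_t}$, so $T=\mathrm O(\log^*n)$. We choose $q=4T$.

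**Procedure round($c,R$)**

Step 0: Put $Z_0=N$.

Step 1: For $t=1,\dots,T$, do the following. Set $l_j\leftarrow\max\{0,c_j-2qsw_t\}$ for $j\in Z_{t-1}$, leaving the other components unchanged. Call *pass*($l$), and put $Z_t=\{j\in Z_{t-1}\cap Z\mid l_j>0\}$.

Step 2: Output the vector $y$ of the last pass. $\square$

**Theorem 4.3.** *An optimal solution of* (GAP) *can be found deterministically in $\mathrm O(n(\log n+F_1)(\log^*n)^2L)$ time, accessing $r$ only through $\mathrm O(n(\log^*n)^2L)$ single-increment checks.*

*Proof.* *Cost of a round.* Every $j\in Z_t$ has $c_j-y_j>2qsw_t-s\ge w_tR/n$. By Lemma 4.2(a), $|Z_t|\le2n/w_t$. In every pass, the sum in (4.2) is therefore at most
$$\sum_{t=1}^T|Z_{t-1}|\log(1+2w_t)=\mathrm O\Big(n+\sum_{t<T}n/\sqrt{w_t}\Big)=\mathrm O(n).$$
So a round makes $\mathrm O(nT^2)$ checks and takes $\mathrm O(nT^2(\log n+F_1))$ time.

*Progress of a round.* Consider the vector $l$ of the last pass. For $j\in Z_{T-1}$ we have $l_j\le\max\{0,c_j-R\}\le x_j^*$. A variable in $Z_{t-1}\setminus Z_t$ with $t<T$ keeps its bound from pass $t$, where either $l_j=0$ or $j\notin Z$. Lemma 4.2(b) thus gives $|l-x^*|_+\le2(T-1)R/q$. By Lemma 4.2(c),
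$$|x^*-y|_+\le2TR/q=R/2.$$
Start with $c=0$ and $R=B$, and replace $(c,R)$ by $(y,R/2)$ after each round. After $\mathrm O(L)$ rounds we have $|x^*-c|_+\le n$.

*The last round.* Run one more round with $R=n$, so that $s=1$. In Step 1 of *pass*, now choose $j\in E$ for which $(j,y_j+1)$ is first in $\prec$. This is the rule of Moriguchi and Shioura (2004), applied to our grid.

Since $s=1$, the vector $y+e^i$ is infeasible for every $i\notin E$, so each pass outputs a base. For $j\notin Z$, let $a_j$ be the value of $y_j$ before the last execution of Step 2 that increased it. Lemma 4.1(b) gives $x_j^*>a_j\ge l_j$. Thus Lemma 4.2(b) holds with right-hand side 0.

If $y_j>c_j$, the last increase was a unit step, and so $y_j\le x_j^*$. Hence $|c-y|_+\le|y-c|_+\le n$, and Lemma 4.2(a) holds as well. The cost analysis therefore remains valid, and the argument above gives $l\le x^*$ in the last pass.

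Take the values $a_j$ from the last pass, and put $a_j=l_j$ for $j\in Z$. Then $a\le x^*$, and by (4.1),
$$B-a(N)=\sum_j(y_j-a_j)\le n+|c-y|_+/q\le2n.$$
Finally, run the greedy procedure with unit steps from $a$, in the order $\prec$. It ends at a base after at most $3n$ checks. By Lemma 4.1(b) it never exceeds $x^*$, so this base is $x^*$. $\square$

## 5 A Lower Bound and Comparison

A counting argument shows that few checks can be saved over Theorem 3.4, however much other computation is allowed.

**Theorem 5.1.** *Fix $n\ge2$ and $B\ge1$. Suppose that an algorithm, possibly randomized, accesses $r$ only through at most $Q$ feasibility checks and solves every instance of* (GAP) *with these parameters with probability at least $1/2$. Then*
$$Q\ge(n-1)\log\left(1+\frac B{n-1}\right)-1.$$

*Proof.* Let $f(x)=x_1+\dots+x_{n-1}$. For $v\in\mathbb Z_+^n$ with $v(N)=B$, put $\tilde v=(v_1,\dots,v_{n-1},B)$ and $r_v(A)=\min\{B,\tilde v(A)\}$. This function is submodular, and the instance has the unique optimal solution $v$.

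Once its random choices are fixed, the algorithm has at most $2^Q$ different outputs on these instances. By averaging, some fixed choice is correct on at least half of them. Hence
$$2^{Q+1}\ge\binom{B+n-1}{n-1}\ge\left(1+\frac B{n-1}\right)^{n-1}.\qquad\square$$

For $B\ge n$, the number of feasibility checks needed to solve (GAP) is therefore $\Theta(nL)$. The ratio between the bounds of Theorems 3.4 and 5.1 tends to $1+\varepsilon$ as $n$ and $B/n$ both grow.

We close with a comparison to the algorithm of Moriguchi and Shioura (2004). In the instances above, the saturation capacity of the first variable at $0$ is $v_1$, and finding it takes at least $\log(B+1)$ checks in the worst case. Theorem 3.4 thus cannot be obtained by simulating a capacity computation with a constant number of checks. Compared with simulation by binary search, it lowers the bound on the number of checks by a factor of order $L$.

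We do not decide whether $\widetilde F=\mathrm O(F)$ for a particular representation of $r$, such as a value oracle. Where this is known, as for nested and tree constraints, our results give no better running time. It remains open whether the factor $(\log^*n)^2$ in Theorem 4.3 can be removed.
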